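# Tolerant reliable learning of DNF

Claude

*Autonomous unpublished manuscript*

**Abstract.** A good spam filter makes few false positive errors, but rarely makes none. Kalai, Kanade and Mansour showed how to compete with the best $s$-term DNF that has no false positives. We ask what happens when that DNF has a small false positive rate $\tau$. Treating its terms separately multiplies $\tau$ by $s$. We show that, for any fixed $\gamma>0$, this factor can be lowered to $O(\epsilon^{-\gamma})$, where $\epsilon$ is the accuracy parameter, while false negatives stay within $\epsilon$ of optimal. It follows that polynomial-size DNF can be agnostically learned under the uniform distribution to error $O(\mathrm{opt}^{1-\gamma})+1/\mathrm{poly}(n)$, in time $n^{O(\log\log n)}$ with membership queries. From random examples the time is $n^{O(\log n)}$, which is optimal for statistical query algorithms even without noise. The random-example result extends to all product distributions and, with a larger exponent, to constant-depth circuits. We also show that our trade-off is nearly optimal for polynomial approximation.

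*Keywords:* Reliable learning; Agnostic learning; DNF

## 1. Introduction

Consider a spam filter consisting of $s$ rules, each a conjunction of words and their negations. Kalai, Kanade and Mansour [11] call the filter *positive-reliable* if it never rejects a legitimate message. They proved that, under the uniform distribution and with membership queries, one can match the best such filter in polynomial time, however the other messages are labeled. They also introduced *tolerant* reliability, where a given rate of false positives is allowed, and studied it for halfspaces.

We have not seen the two ideas combined: how much tolerance can their DNF theorem bear? The difficulty is that one legitimate message may trigger many rules. The filter pays for this message once, while a learner that examines rules separately pays up to $s$ times. The resulting guarantee is vacuous once $\tau\geq 1/s$.

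This paper makes three contributions.

- We show that every DNF has a low-degree polynomial that is close to $0$ where the DNF is false, and close to the interval $[1,\alpha]$ where it is true. Allowing the range $\alpha$ divides the usual degree bound by $\log\alpha$.
- We obtain tolerant learners for DNF, for unions of rectangles under product distributions, and for constant-depth circuits. The factor lost in false positives does not depend on the size of the concept.
- We show that the dependence of the degree on $\alpha$ is nearly the best possible.

### 1.1. Tolerant reliability

Write
$$\ell=\frac{\log(1/\epsilon)}{\log\alpha},\qquad 4\le\alpha\le 1/\epsilon .$$
Our classifier has false positive rate at most $\alpha\tau+\epsilon$. Its false negative rate is within $\epsilon$ of the best among $s$-term DNFs with false positive rate at most $\tau$. With queries, the running time is
$$\mathrm{poly}(n)\cdot(s/\epsilon)^{O(\ell\log\log(s/\epsilon))}.$$
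From random examples it is $n^{O(\ell\log(s/\epsilon))}$. The main case is $\alpha=\epsilon^{-\gamma}$, where $\ell$ is constant.

The idea is to score a point $x$ by the probability that a *single term* accepts both $x$ and a slightly perturbed copy of $x$. The score is exactly zero outside the DNF, and it cannot be very small inside. It is at most one however many terms accept $x$. It is also smooth, because the event does not depend on which of the two points supplied each coordinate.

### 1.2. Agnostic learning

Let opt be the least error of an $s$-term DNF under the uniform distribution. For $s,1/\epsilon=\mathrm{poly}(n)$, the bounds compare as follows.

| Method | Error | Queries | Random examples |
|---|---|---|---|
| Summing the terms | $s\cdot\mathrm{opt}+\epsilon$ | $\mathrm{poly}(n)$ | $n^{O(\log n)}$ |
| Regression [8,12,18] | $\mathrm{opt}+\epsilon$ | $n^{O(\log n\log\log n)}$ | $n^{O(\log^2 n)}$ |
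| **This paper** | $O(\mathrm{opt}^{1-\gamma})+\epsilon$ | $n^{O(\log\log n)}$ | $n^{O(\log n)}$ |

For example, suppose an adversary changes an $s^{-1/2}$ fraction of the labels. The first method guarantees nothing, and the second needs quasi-polynomial time to reach any inverse-polynomial error. We reach error $O(s^{-0.49})$ in almost polynomial time.

For polynomial-size circuits of depth $D$, we obtain the same error guarantee in time $n^{O(\log^{D-1}n)}$. Regression takes time $n^{O(\log^D n)}$ at this accuracy, even with the optimal Fourier bounds of Tal [21].

### 1.3. Related work

A recent preprint [6] agnostically learns DNF with queries in polynomial time when $\epsilon$ is inverse-polylogarithmic in $n+s$, and leaves $\epsilon=1/n$ open. Our query result is of interest below that range, where opt and $\epsilon$ are both small. Without noise, Verbeurgt [22] learns DNF from uniform examples in time $n^{O(\log(s/\epsilon))}$, and Jackson, Klivans and Servedio [10] use boosting to reduce the dependence on $\epsilon$ for circuits. Zhang, Mathew and Juba [23] study a related tolerant problem for $k$-DNF under arbitrary distributions, with a loss factor of $\widetilde O(n^{k/2})$. Daniely [5] showed that accepting a multiplicative loss can speed up agnostic learning of halfspaces.

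Our reduction assembles known tools: relabeling that preserves the marginal [7,11], hinge losses for reliable learning [13], optimization over sparse polynomials [8], and online gradient ascent [24]. The new ingredient is the approximator. Its closest relatives are Bazzi's random thinning of terms [2], the mild random restrictions of Lovett, Wu and Zhang [17], and the use of noise to suppress long terms in [1]. The lower bound starts from a theorem of Sherstov [20]. It uses Chebyshev extrapolation as in direct product theorems [14], and a gadget that turns degree into weight, in the spirit of [15].

### 1.4. Organization

Section 2 fixes notation. Section 3 reduces tolerant learning to approximation. Section 4 constructs the approximators and proves the learning results. Section 5 proves the lower bound.

## 2. Preliminaries

Let $\mu$ be a distribution on a finite set $X$. The target is an arbitrary $f:X\to[0,1]$, where $f(x)$ is the probability of label $1$. As in the tolerant learner of [11], a hypothesis $h:X\to[0,1]$ is randomized, and predicts $1$ with probability $h(x)$. Define
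$$\mathrm{false}_+(h)=\mathbf E[h(1-f)],\qquad \mathrm{false}_-(h)=\mathbf E[(1-h)f],$$
and let $\mathrm{err}(h)$ be their sum. We write $z_+=\max(z,0)$ and $\mathrm{crop}(z)=\min(z_+,1)$. Logarithms are in base two, except for $\ln$. Stated running times omit factors polynomial in $\log(1/\delta)$.

### 2.1. Oracles

An example oracle returns $x\sim\mu$ with a random label. A membership oracle, which we use only for uniform $\mu$, returns a fresh random label for a chosen $x$. We write $\mathcal O(f)$ for either one.

**Agnostic learning.** Given $\epsilon,\delta$ and $\mathcal O(f)$, an agnostic learner for $C$ outputs, with probability at least $1-\delta$, a hypothesis with $\mathrm{err}(h)\le\min_{c\in C}\mathrm{err}(c)+\epsilon$.

### 2.2. Product distributions

Suppose $\mu$ is a product distribution on $X_1\times\dots\times X_n$. A *$t$-noisy copy* $z$ of $x$ is obtained by resampling each coordinate independently with probability $t$. Every real function $g$ has an orthogonal decomposition $g=\sum_{S\subseteq[n]}g_S$, with
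$$g_S=\sum_{J\subseteq S}(-1)^{|S\setminus J|}\,\mathbf E[g\mid x_J],\qquad \mathbf E[g(x)g(z)]=\sum_S(1-t)^{|S|}\|g_S\|_2^2 \tag{1}$$
(see [3] or [19, Chapter 8]). Put $g^{\le d}=\sum_{|S|\le d}g_S$. On the uniform cube $g_S=\hat g(S)\chi_S$, where $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$.

## 3. Tolerant reliability from approximation

We first define the learning task and the notion of approximation that suffices for it. Our concept classes all contain the zero function.

**Tolerant learning with factor $\alpha$.** An algorithm *$\alpha$-tolerantly learns* $C$ if, given $\tau,\epsilon,\delta$ and $\mathcal O(f)$, with probability at least $1-\delta$ it outputs $h$ with
$$\mathrm{false}_+(h)\le\alpha\tau+\epsilon,\qquad \mathrm{false}_-(h)\le\min_{c\in C:\ \mathrm{false}_+(c)\le\tau}\mathrm{false}_-(c)+\epsilon .$$

**Approximators.** A function $p:X\to\mathbb R$ is an *$(\alpha,\epsilon)$-approximator* for a Boolean function $c$ if
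$$\mathbf E\big[\mathrm{dist}\big(p(x),[c(x),\alpha c(x)]\big)\big]\le\epsilon .$$
Let $B$ be a class of Boolean functions closed under complement. We say $p$ has *weight at most $W$ over $B$* if $p=\sum_j\beta_j(2c_j-1)$ with $c_j\in B$ and $\sum_j|\beta_j|\le W$. Over parities, the least such $W$ is $\sum_S|\hat p(S)|$.

**Theorem 1.** *Let $\mathcal A$ agnostically learn $B$ under $\mu$. Suppose every $c\in C$ has an $(\alpha,\epsilon/2)$-approximator of weight at most $W$ over $B$, where $W\ge1$. Then $C$ is $\alpha$-tolerantly learnable under $\mu$, with the same type of oracle, using $\mathrm{poly}(W/\epsilon)$ calls to $\mathcal A$ at accuracy $\Omega(\epsilon/W)$ and polynomial overhead.*

For instance, the sum of the terms of a DNF is an $(s,0)$-approximator of weight at most $s$ over parities. This is the source of the factor $s$ in the introduction.

For $\lambda\in[0,1]$, define the hinge loss
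$$H_\lambda(p)=\mathbf E\big[\lambda f\,(1-p)_+ +(1-\lambda)(1-f)\,p_+\big].$$
The algorithm in Fig. 1 minimizes it.

> **Algorithm: HINGE-LEARNER**
>
> **input:** $\lambda,\eta,W,\mathcal O(f),\mathcal A$
>
> 1. Set $M=\lceil 4W^2/\eta^2\rceil$, $\kappa=\eta/(4W^2)$ and $a_1=b_1\equiv0$.
> 2. For $i=1,\dots,M$:
>    - Let $G_i=\lambda fa_i-(1-\lambda)(1-f)b_i$.
>    - Run $\mathcal A$ on target $(1+G_i)/2$ at accuracy $\eta/(2W)$ to get $h_i$.
>    - Set $p_i=W(2h_i-1)$.
>    - Set $a_{i+1}=\mathrm{crop}(a_i+\kappa(1-p_i))$ and $b_{i+1}=\mathrm{crop}(b_i+\kappa p_i)$.
> 3. Output $\bar p=\frac1M\sum_i p_i$.

**Fig. 1.** Algorithm HINGE-LEARNER.

The oracle in step 2 is simulated by relabeling. Given $(x,y)$ from $\mathcal O(f)$, return label $1$ with probability $\frac12\big(1+\lambda y\,a_i(x)-(1-\lambda)(1-y)b_i(x)\big)$.

**Lemma 1.** *If all calls to $\mathcal A$ succeed, then $H_\lambda(\bar p)\le H_\lambda(p)+2\eta$ for every $p$ of weight at most $W$.*

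**Proof.** Let
$$L_i(p)=\mathbf E[\lambda fa_i(1-p)+(1-\lambda)(1-f)b_ip]=\mathbf E[\lambda fa_i]-\mathbf E[G_ip].$$
Since $a_i,b_i\in[0,1]$, we have $L_i(p)\le H_\lambda(p)$. The error of a hypothesis $h$ on target $(1+G_i)/2$ is $\frac12-\frac12\mathbf E[G_i(2h-1)]$. Therefore
$$\mathbf E[G_ip_i]\ge W\max_{c\in B}\mathbf E[G_i(2c-1)]-\eta\ge\mathbf E[G_ip]-\eta,$$
and so $L_i(p_i)\le H_\lambda(p)+\eta$.

Now consider numbers with $u_1=0$, $u_{i+1}=\mathrm{crop}(u_i+\kappa g_i)$ and $|g_i|\le2W$. For $u\in\{0,1\}$,
$$(u_{i+1}-u)^2\le(u_i-u)^2+2\kappa g_i(u_i-u)+4\kappa^2W^2 .$$
Summing over $i$ and taking the better value of $u$ gives
$$\Big(\frac1M\sum_i g_i\Big)_+\le\frac1M\sum_i u_ig_i+\frac1{2\kappa M}+2\kappa W^2\le\frac1M\sum_i u_ig_i+\eta .$$
Apply this at each $x$, with $g_i=1-p_i(x)$ and with $g_i=p_i(x)$. We obtain $H_\lambda(\bar p)\le\frac1M\sum_iL_i(p_i)+\eta\le H_\lambda(p)+2\eta$. □

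**Proof of Theorem 1.** If $\alpha\tau\ge1$, output the constant $1$. Otherwise let $\eta=1/\lceil10/\epsilon\rceil$. For each $\lambda\in\{0,\eta,\dots,1\}$, run HINGE-LEARNER and set $h_\lambda=\mathrm{crop}(\bar p)$. Estimate both error rates of each $h_\lambda$ to within $\eta$. Choose the confidence parameters so that all calls and estimates succeed with probability at least $1-\delta$.

Let $c$ be the optimal concept, $v=\mathrm{false}_-(c)$, and $p$ its approximator. By the definition of an approximator,
$$H_\lambda(p)\le\lambda v+(1-\lambda)\alpha\tau+\epsilon/2 .$$
Since $1-\mathrm{crop}(z)\le(1-z)_+$ and $\mathrm{crop}(z)\le z_+$, Lemma 1 gives
$$\lambda\big(\mathrm{false}_-(h_\lambda)-v\big)+(1-\lambda)\big(\mathrm{false}_+(h_\lambda)-\alpha\tau\big)\le\epsilon/2+2\eta .$$
For an arbitrary $\lambda\in[0,1]$, the hypothesis at the nearest grid point satisfies this inequality with $3\eta$ in place of $2\eta$. By the minimax theorem, some convex combination of the $h_\lambda$ makes both differences at most $\epsilon/2+3\eta$.

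By linear programming, find the combination with least estimated false negative rate among those with estimated false positive rate at most $\alpha\tau+\epsilon/2+4\eta$. Its true rates exceed $v$ and $\alpha\tau$, respectively, by at most $\epsilon/2+5\eta\le\epsilon$. □

## 4. Tolerantly learning disjunctions

A *rectangle* is a set $T=T^1\times\dots\times T^n$ with arbitrary sides $T^j\subseteq X_j$. On the cube, a union of $s$ rectangles is an $s$-term DNF. Circuits have unbounded fan-in AND and OR gates over literals. The following is our main result.

**Theorem 2.** *Let $4\le\alpha\le1/\epsilon$ and $\ell=\log(1/\epsilon)/\log\alpha$. The following classes are $\alpha$-tolerantly learnable to accuracy $\epsilon$.*

*(a) $s$-term DNF, under the uniform distribution with membership queries, in time $\mathrm{poly}(n)\cdot(s/\epsilon)^{O(\ell\log\log(s/\epsilon))}$.*

*(b) Unions of $s$ rectangles in $[m]^n$, under any unknown product distribution and from random examples, in time $(nm)^{O(\ell\log(s/\epsilon))}$.*

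*(c) Circuits with $s$ gates, fixed depth $D\ge2$ and an OR gate on top, from uniform random examples, in time $n^{O(\ell\log^{D-1}(s/\epsilon))}$.*

**Corollary 1.** *Let $0<\gamma\le1/2$. For each class in Theorem 2, one can find a deterministic classifier with error at most $28\,\mathrm{opt}^{1-\gamma}+\epsilon$, where opt is the least error in the class. The running time is as in Theorem 2, with $\ell=1/\gamma$.*

Negating the labels extends the corollary to circuits with an AND gate on top.

The algorithms in (b) and (c) can be implemented with statistical queries. Their classes contain parities on $\Omega(\log s)$ and $\Omega(\log^{D-1}s)$ variables. So for constant $\ell$ and $s,1/\epsilon=n^{\Theta(1)}$, the exponents are optimal for such algorithms up to constants, even without noise [4].

### 4.1. Approximators from pairs of points

Call $K:X\times X\to[0,1]$ *swap-invariant* if $K(x,z)$ is unchanged when $x_j$ and $z_j$ are exchanged, for every $j$.

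**Lemma 2.** *Let $\mu$ be a product distribution, $c$ a Boolean function and $K$ swap-invariant. Let $P(x)=\mathbf E[K(x,z)\mid x]$, where $z$ is a $t$-noisy copy of $x$. Suppose that $P=0$ wherever $c=0$, and that*
$$\Pr[c(x)=1\text{ and }P(x)<1/\alpha]\le\epsilon/2 .$$
*Then $\alpha P^{\le d}$ is an $(\alpha,\epsilon)$-approximator for $c$, where $d=\lceil(4/t)\ln(2\alpha/\epsilon)\rceil$.*

**Proof.** Let $Y$ be the list of unordered pairs $\{x_j,z_j\}$. Then $K$ is a function of $Y$. The pairs $(x_j,z_j)$ are independent, and each has a symmetric distribution. Hence, given $Y$, the point $x$ is obtained by choosing a uniformly random member of each pair, independently.

Let $x'$ be a second such choice, independent of $x$ given $Y$. Each $x'_j$ is $x_j$ or $z_j$ with equal probability, so $x'$ is a $(t/2)$-noisy copy of $x$.

Put $g=P-P^{\le d}$. Orthogonality, Cauchy–Schwarz and (1) give
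$$\begin{aligned}
\|g\|_2^2=\mathbf E[K(x,z)g(x)]&=\mathbf E\big[K\cdot\mathbf E[g(x)\mid Y]\big]\\
&\le\mathbf E\big[\mathbf E[g(x)\mid Y]^2\big]^{1/2}\\
&=\mathbf E[g(x)g(x')]^{1/2}\le(1-t/2)^{d/2}\|g\|_2 .
\end{aligned}$$
Thus $\mathbf E|\alpha g|\le\alpha e^{-td/4}\le\epsilon/2$. Finally, $\alpha P$ lies in $[c,\alpha c]$ outside a set of measure at most $\epsilon/2$, and on that set it is within distance $1$ of the interval. □

In the next two lemmas, $\alpha$ and $\ell$ are as in Theorem 2.

**Lemma 3.** *Let $c$ be a union of $s$ rectangles, $\mu$ a product distribution, and $w=\log(2s/\epsilon)$. There is $P:X\to[0,1]$ such that $\alpha P^{\le d}$ is an $(\alpha,\epsilon)$-approximator for $c$, with $d=O(\ell w)$. On the uniform cube, $P$ is a convex combination of DNFs of width at most $w$.*

**Proof.** Keep only the rectangles of measure at least $2^{-w}$. The others have total measure at most $\epsilon/2$. Let $K(x,z)=1$ if some kept rectangle contains both $x$ and $z$, and $K(x,z)=0$ otherwise. This is swap-invariant, since $T$ contains both points exactly when $\{x_j,z_j\}\subseteq T^j$ for all $j$.

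Take $t=(\log\alpha)/w\le1$ and define $P$ as in Lemma 2. Clearly $P=0$ where $c=0$. If $x$ lies in a kept rectangle $T$, the weighted AM–GM inequality gives
$$P(x)\ge\prod_j\big(1-t+t\mu_j(T^j)\big)\ge\mu(T)^t\ge2^{-wt}=1/\alpha .$$
So Lemma 2 applies, and $d=O(\ell w)$ because $\alpha\le1/\epsilon$.

On the uniform cube, the kept terms have width at most $w$. The set $R=\{j:z_j\ne x_j\}$ is independent of $x$. Given $R$, the value $K(x,z)$ is the disjunction, evaluated at $x$, of the kept terms with no variable in $R$. Averaging over $R$ proves the last claim. □

For circuits we use Håstad's switching lemma ([9]; see [19, Section 4.4]). Suppose each variable of a width-$k$ DNF or CNF is left free with probability $q$, and is otherwise fixed uniformly. The lemma states that the restricted function has decision tree depth at least $j$ with probability at most $(5qk)^j$.

**Lemma 4.** *Let $c$ be a circuit as in Theorem 2(c). There is $P:\{0,1\}^n\to[0,1]$ such that $\alpha P^{\le d}$ is an $(\alpha,\epsilon)$-approximator for $c$ under the uniform distribution, with $d=O(\ell\log^{D-1}(s/\epsilon))$.*

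**Proof.** Let $k=\lceil\log(4s/\epsilon)\rceil$. Apply one random restriction with parameter $1/10$, viewing the bottom gates as formulas of width one. Then apply $D-2$ restrictions with parameter $1/(10k)$. Layer by layer, each gate below the top becomes a decision tree of depth at most $k$, except with probability $2^{-k}$ per gate. Thus, except with probability $\epsilon/4$, the restricted circuit is a DNF of width at most $k$.

The combined restriction fixes a uniform $x$ outside an independent random set $R_0$ of density $q=1/(10(10k)^{D-2})$. Call $x$ *good* if the restricted circuit is such a DNF with probability at least $1/2$ over $R_0$. By Markov's inequality, all but an $\epsilon/2$ fraction of points are good.

Let $K(x,z)=1$ if $c$ accepts every point whose $j$th coordinate lies in $\{x_j,z_j\}$ for all $j$, and $K(x,z)=0$ otherwise. This is swap-invariant and vanishes when $c(x)=0$. Put
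$$u=\frac{\log(\alpha/2)}{2k}\le\frac12,\qquad t=2qu .$$
The set $R$ of coordinates where a $t$-noisy copy differs from $x$ can be drawn by keeping each element of $R_0$ with probability $u$.

Suppose $x$ is good and $c(x)=1$. With probability at least $1/2$ over $R_0$, the point $x$ satisfies a term of width at most $k$ in the restricted DNF. If $R$ avoids this term, then $K(x,z)=1$. Hence
$$P(x)\ge\tfrac12(1-u)^k\ge\tfrac12\,4^{-uk}=1/\alpha .$$
Lemma 2 applies, and the bound on $d$ follows from $\log(\alpha/2)\ge\frac12\log\alpha$. □

### 4.2. The learning algorithms

For the query algorithm we need one more published fact.

**Lemma 5** (Mansour [18]; see [19, Section 4.4]). *A DNF $\varphi$ of width at most $w$, where $w\geq1$, satisfies $\sum_{|S|\le d}|\hat\varphi(S)|\le2(20w)^d$ for every $d$.*

**Proof of Theorem 2.** We apply Theorem 1, using Lemmas 3 and 4 with $\epsilon/2$ in place of $\epsilon$.

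For (a), let $B$ consist of the parities and their complements. This class is agnostically learnable with queries in polynomial time by the Kushilevitz–Mansour algorithm [16], also when labels are random [8]. By Lemmas 3 and 5 and the triangle inequality, the approximator has weight at most
$$2\alpha(20w)^d=(s/\epsilon)^{O(\ell\log\log(s/\epsilon))}.$$

For (b) and (c), let $B$ consist of the indicators of assignments to at most $d$ coordinates, and their complements. Take $m=2$ in (c). Then $|B|\le2(nm+1)^d$, so exhaustive search learns $B$ agnostically under any distribution. Each indicator has weight at most $1$ over $B$. By (1) we have $|P_S|\le2^{|S|}$, so $P_S$ has weight at most $(2m)^{|S|}$. Hence $\alpha P^{\le d}$ has weight at most $\alpha(2nm+1)^d$. □

**Proof of Corollary 1.** We may assume $\mathrm{opt}\le1/4$. Let $J$ be the least integer with $2^{-J}\le(\epsilon/28)^2$. For each $e\in\{2^{-2},\dots,2^{-J}\}$, run the learner with accuracy $e$, tolerance $\tau=e$ and factor $\alpha=\max(4,e^{-\gamma})$. Each run has $\ell\le1/\gamma$.

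Consider the least such $e$ with $e\ge\mathrm{opt}$. The optimal concept has both error rates at most $e$. So this run returns a hypothesis of error at most $\alpha e+3e\le7e^{1-\gamma}$. Rounding a hypothesis at $1/2$ at most doubles its error. Since $e\le2\,\mathrm{opt}$ or $e=2^{-J}$, the rounded hypothesis has error at most $28\,\mathrm{opt}^{1-\gamma}+\epsilon/2$. Selecting the best rounded hypothesis on a fresh sample adds at most $\epsilon/2$. □

## 5. Limits of approximation

For $1/\epsilon\le s$, our approximators for DNF have degree $O(\ell\log s)$ and weight $s^{O(\ell\log\log s)}$ over parities. We now show that the dependence on $\ell$ is almost optimal.

**Theorem 3.** *For every $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. Let $\alpha\ge4$, $1/\epsilon\le s$ and $\ell=\log(1/\epsilon)/\log\alpha\ge1/c_\beta$. Then there is an $s$-term DNF all of whose $(\alpha,\epsilon)$-approximators under the uniform distribution have*
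$$\text{degree at least }c_\beta\,\ell^{1-\beta}\log s\qquad\text{and}\qquad\text{weight at least }s^{c_\beta\ell^{1-\beta}}\text{ over parities.}$$

The *approximate degree* of a Boolean function is the least degree of a polynomial within $1/3$ of it at every point.

**Lemma 6** (Sherstov [20]). *For every $\beta>0$ there is $k$ such that, for all large $N$, some DNF of width $k$ on $N$ variables has approximate degree $\Omega(N^{1-\beta})$.*

We first turn this additive lower bound into a multiplicative one.

**Lemma 7.** *Let $g:\{0,1\}^N\to\{0,1\}$ have approximate degree $\Delta\ge1$. Let $\alpha\ge4$ and $r=\lceil\log\alpha\rceil$, and let $G$ be the AND of $8r$ copies of $g$ on disjoint blocks of variables. No polynomial $Q$ of degree less than $r\Delta$ is within $(4/9)^{8r}$ of $[G,\alpha G]$ at every point.*

**Proof.** By linear programming duality, there are distributions $\nu_0,\nu_1$ on $\{0,1\}^N$ that give equal expectations to all polynomials of degree less than $\Delta$, and satisfy $\mathbf E_{\nu_0}g-\mathbf E_{\nu_1}g>2/3$. Put $a=\mathbf E_{\nu_0}g$. Then $a>2/3$ and $\mathbf E_{\nu_1}g\le a/3$. The mixture $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$ therefore has $\mathbf E_{\nu_\theta}g\le2a/3$ for $\theta\in[1/2,1]$.

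Suppose $Q$ exists. Let $F(\theta)$ be its expectation when the blocks are drawn independently from $\nu_\theta$. A monomial of $Q$ has degree at least $\Delta$ in fewer than $r$ blocks. Each of these blocks contributes a factor affine in $\theta$, and the others contribute constants. So $F$ is a polynomial of degree at most $r$.

Let $\xi=(2a/3)^{8r}\ge(4/9)^{8r}$. Then $F(0)\ge a^{8r}-\xi$, while $|F|\le(\alpha+1)\xi$ on $[1/2,1]$. The extremal property of the Chebyshev polynomial $T_r$ gives
$$|F(0)|\le T_r(3)(\alpha+1)\xi\le6^r(\alpha+1)\xi .$$
Dividing by $\xi$, we get $(3/2)^{8r}\le6^r(\alpha+2)\le24^r$. This is false, since $(3/2)^8>25$. □

**Proof of Theorem 3.** Let $k$ be as in Lemma 6, and set
$$r=\lceil\log\alpha\rceil,\qquad N=\Big\lfloor\frac{\log(1/\epsilon)}{16r}\Big\rfloor,\qquad M=8rN,\qquad b=\Big\lfloor\frac{\log s}{48kr}\Big\rfloor .$$
For $\ell$ large enough, $N=\Theta(\ell)$, $N\ge3$ and $b\ge1$. Also $2^M\le\epsilon^{-1/2}\le\sqrt s$. Take $g$ from Lemma 6, with approximate degree $\Delta=\Omega(\ell^{1-\beta})$, and take $G$ from Lemma 7.

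Define the balanced function
$$u(x_1,\dots,x_{3b})=x_1x_2\oplus\dots\oplus x_{2b-1}x_{2b}\oplus x_{2b+1}\oplus\dots\oplus x_{3b}.$$
Every nonzero Fourier coefficient of $(-1)^u$ has magnitude $2^{-b}$ and degree at least $b$. Let $U(x)\in\{0,1\}^M$ list the values of $u$ on $M$ disjoint blocks, and put $\varphi=G\circ U$.

The function $G$ is a DNF of width at most $8rk$. It needs at most $2^M\le\sqrt s$ terms, one for each satisfying assignment. After composition with $U$, each term depends on at most $24rkb\le\frac12\log s$ variables, and so expands into at most $\sqrt s$ terms. Hence $\varphi$ is an $s$-term DNF.

Let $p$ be an $(\alpha,\epsilon)$-approximator for $\varphi$, and put $Q(v)=\mathbf E[p(x)\mid U(x)=v]$. Since $U(x)$ is uniform, Jensen's inequality shows that $Q$ is within $2^M\epsilon$ of $[G,\alpha G]$ at every point. Moreover,
$$\hat Q(S)=\mathbf E[p\cdot(\chi_S\circ U)],$$
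and the nonzero Fourier coefficients of $\chi_S\circ U$ have magnitude $2^{-b|S|}$ and degree at least $b|S|$.

Suppose $p$ has degree less than $br\Delta$, or weight at most $\epsilon2^{br\Delta}$. In either case $|\hat Q(S)|\le\epsilon$ whenever $|S|\ge r\Delta$. Deleting these coefficients leaves a polynomial of degree less than $r\Delta$. Its distance from $[G,\alpha G]$ is everywhere at most
$$2^{M+1}\epsilon\le2^{1-M}\le(4/9)^{8r},$$
which contradicts Lemma 7. Finally, $br\Delta\ge\Delta\log s/(96k)$ and $\epsilon\ge1/s$, so both bounds follow when $\ell$ is large enough. □

In particular, for $\epsilon=1/s$, approximators of logarithmic degree or polynomial weight require $\alpha=\epsilon^{-\Omega(1)}$. Theorem 3 limits approximators only, and does not exclude a smaller factor by a different kind of algorithm. We also leave open whether the $\log\log(s/\epsilon)$ in Theorem 2(a) can be removed, which would give polynomial time.
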